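# The circle packing problem: the best bounds obtainable by symmetry breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of placing $n$ points in a unit square so as to maximize their minimum squared distance. The optimal value has order $1/n$, whereas the standard linear and semidefinite relaxations stay above a positive constant, even after the points are sorted by one coordinate. We ask how much can be gained by breaking the relabeling symmetry in the best possible way, that is, by optimizing over all convex fundamental domains. If the non-overlapping constraints are convexified one at a time, every domain gives a bound of at least $1$. If they are convexified jointly, the best bound is $\Theta(\log n/n)$, and a linear program of polynomial size attains this order. If points are compared along a fixed number $k$ of directions, the best bound is $\Theta(n^{1/k-1})$.

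## 1 Introduction

Packing $n\ge2$ equal circles of largest radius into a square amounts to spreading $n$ points as far apart as possible. Write $p_i=(x_i,y_i)$ for the point with *label* $i\in[n]$, and let $\mathcal H=[0,1]^{2n}$. The problem reads
$$
\max\{\gamma:\ \|p_j-p_i\|^2\ge\gamma\ \ (1\le i<j\le n),\ \ p\in\mathcal H\}. \tag{CP}
$$
Since the hexagonal packing is the densest one in the plane, the optimal value $\gamma_n$ is asymptotic to $2/(\sqrt3\,n)$.

General-purpose convex relaxations miss this decay. Anstreicher [1] conjectured the values of several linear programming (LP) and semidefinite programming (SDP) relaxations of (CP). Khajavirad [9] proved these conjectures. She also distinguished *single-row* relaxations, which convexify each non-overlapping constraint separately, from *multi-row* relaxations, which convexify them jointly. The first-level Reformulation Linearization Technique (RLT) [10] gives the bound $2$. With the order constraints $x_1\le\dots\le x_n$, her single-row and multi-row LP bounds tend to $1$ and $2/3$. Her best bound, which also uses tighter variable bounds, tends to $1/6$.

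Sorting along one direction is the customary way to remove the relabeling symmetry of (CP) [2, 4, 8]. It is only one of many ways to do so by linear inequalities; the general notion is that of a convex fundamental domain [11]. In this paper we ask which fundamental domain gives the strongest relaxation, and how strong that relaxation is. To our knowledge this question has not been studied.

In Section 2, we show that every single-row bound is at least $1$. In Section 3, we construct a domain, and a first-level RLT relaxation over it, with bound $O(\log n/n)$. The construction borrows from de Berg, Onak and Sidiropoulos [5] the idea that cuts in well-separated directions produce fat cells. In Section 4, we prove that no convex fundamental domain does better, even if its convex hull is computed exactly. This rests on a gluing property of fundamental domains and on the Erdős–Szekeres theorem [3, 6].

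## 2 Single-row relaxations

**Fundamental domains.** A permutation $\pi$ of $[n]$ acts on configurations $p\in(\mathbb R^2)^n$ by relabeling. A *fundamental domain* is a closed convex set $F$ whose $n!$ copies $\pi F$ cover $(\mathbb R^2)^n$ and have pairwise disjoint interiors. Adding the constraint $p\in F$ to (CP) does not change the optimal value.

For each $\pi\ne\mathrm{id}$, choose a closed half-space that contains $F$ and whose interior misses $\pi F$. The interior of the intersection of these half-spaces can only be covered by $F$, so the intersection equals $F$. A configuration with all points equal lies in every copy of $F$, and hence on every bounding hyperplane. Thus $F$ is a full-dimensional polyhedral cone, invariant under translations of the plane. For $p\in F$ we have
$$
p\in\operatorname{int}F\iff \pi p\notin F\ \text{ for all }\pi\neq\mathrm{id}. \tag{1}
$$

**Comparisons.** By (1), the open convex set $\{p_j-p_i:p\in\operatorname{int}F\}$ misses the origin. Hence there are unit vectors $u_{ij}=-u_{ji}$ with
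$$
\langle u_{ij},p_j-p_i\rangle\ge0\qquad\text{for all }p\in F. \tag{2}
$$
For a nonzero $\theta\in\mathbb R^2$, write $i\prec_\theta j$ if $\langle u_{ij},\theta\rangle>0$. Call $\theta$ *generic* if it is orthogonal to no $u_{ij}$.

Take $n$ distinct points on a line with generic direction $\theta$. They have a labeling in $F$, and (2) determines it. So $\prec_\theta$ is a linear order, and by (1) this labeling lies in $\operatorname{int}F$. It also follows that the $u_{ij}$ are unique. These orders play the role of the allowable sequences of Goodman and Pollack [7]. We say that $F$ *uses $k$ directions* if the $u_{ij}$ take at most $k$ values up to sign. The order constraints use one direction.

**Lemma 1.** *Let $m$ be the last label in $\prec_\theta$ for some generic $\theta$, and let $C=\{\eta:\langle u_{jm},\eta\rangle>0\ \forall j\ne m\}$. The projection $F'$ of $F$ that deletes $p_m$ is a fundamental domain. Moreover, if $q\in F'$ and $z-q_j\in\operatorname{cl}C$ for all $j$, then extending $q$ by $p_m=z$ gives a point of $F$.*

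*Proof.* The set $C$ is a nonempty open convex cone. If $z-q_j\in C$ for all $j$, then by (2) any labeling of these $n$ points in $F$ gives the label $m$ to $z$. Such a $z$ exists for every $q$, so the copies of the polyhedral cone $F'$ cover the space. Also, $F$ contains each configuration with $p_m\in C$ and all other points at the origin.

Suppose that $q,\pi q\in\operatorname{int}F'$, and lift both to $\operatorname{int}F$. Since $C-C=\mathbb R^2$, adding configurations of the kind just mentioned makes their $m$th points equal. Then (1) gives $\pi=\mathrm{id}$. So $F'$ is a fundamental domain.

For $q\in\operatorname{int}F'$ and $z-q_j\in C$, the last assertion follows from the first paragraph and from (1) for $F'$. The general case follows by taking limits. ∎

**Lemma 2.** *For every $\theta\neq0$, the relation $\prec_\theta$ is a partial order. If $T\subseteq[n]$ is upward closed in this order, then $F$ contains the configuration with $p_i=\theta$ for $i\in T$ and $p_i=0$ otherwise.*

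*Proof.* Rotate $\theta$ slightly in both senses to obtain generic $\theta^+$ and $\theta^-$. Then $\prec_\theta$ is the intersection of the two resulting linear orders.

We use induction on $n$. Let $m$ be last for $\theta^+$, and let $m'$ be first for $\theta^-$. Then $m'=m$ or $m'\prec_\theta m$, so $m\in T$ or $m'\notin T$. In the first case, $p_m-p_j\in\{0,\theta\}\subseteq\operatorname{cl}C$ for all $j$. Lemma 1 and the induction hypothesis for $F'$ then give $p\in F$. In the second case we argue in the same way with $m'$ and $-\theta^-$. ∎

**The single-row bound.** Replace each function $\|p_j-p_i\|^2$ in (CP) by its concave envelope over the projection of $F\cap\mathcal H$ onto $(p_i,p_j)$, and require $p\in F$. Denote the optimal value by $\gamma_{\rm SR}(F)$.

**Proposition 1.** *Every fundamental domain satisfies $\gamma_{\rm SR}(F)\ge1$.*

*Proof.* Let $c$ be the center of the square. Given $i\ne j$, take a unit vector $\theta\perp u_{ij}$, and let $T$ consist of the labels above $i$ or above $j$ in $\prec_\theta$. Apply Lemma 2 to $T\cup\{i\}$ and to $T\cup\{j\}$, and translate by $c-\theta/2$. Both configurations lie in $F\cap\mathcal H$ and have $\|p_j-p_i\|=1$. Their projections onto $(p_i,p_j)$ average to $(c,c)$. Hence $p=(c,\dots,c)$, $\gamma=1$ is feasible. ∎

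The order constraints give the bound $1+\frac1{n-1}$ [9, Proposition 1]. They are therefore asymptotically optimal for single-row relaxations.

## 3 Multi-row relaxations

**The basic approach.** Following [9], take the convex hull of
$$\{(p,\beta):p\in F\cap\mathcal H,\ \beta_{ij}\le\|p_j-p_i\|^2\ \ \forall i<j\}$$
and maximize $\gamma$ over this hull subject to $\beta_{ij}\ge\gamma$. The optimal value is
$$
\gamma_{\rm MR}(F)=\max_\mu\ \min_{i<j}\ \mathbb E_\mu\|p_j-p_i\|^2, \tag{3}
$$
where $\mu$ ranges over probability measures on $F\cap\mathcal H$. No convex relaxation of $\{(p,pp^T):p\in F\cap\mathcal H\}$ gives a smaller bound. This covers first-level RLT, the basic SDP constraint, all inequalities from the Boolean quadric polytope, and their combinations.

**Rotating order constraints.** Let $q=\lceil\log_2n\rceil$, and let $K$ be the even number in $\{q+1,q+2\}$. Define
$$\nu_s=\big(\cos(\pi s/K),\sin(\pi s/K)\big),\qquad s\in\mathbb Z_{2K}.$$
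Group the labels as $\{1,2\},\{3,4\},\dots$, with one singleton if $n$ is odd. Make these groups the leaves of a binary tree of depth at most $q-1$, and identify each node with the set of labels below it. To each depth $0,\dots,q-2$ assign its own index $r\in[K-1]\setminus\{K/2\}$.

For each internal node with index $r$ and children $v',v''$, impose
$$
\langle\nu_r,p_i\rangle\le\langle\nu_r,p_j\rangle,\qquad i\in v',\ j\in v''. \tag{4}
$$
For each leaf $\{i,i+1\}$, impose $x_i\le x_{i+1}$. Denote the resulting cone by $F_{\rm rot}$. Any $n$ points can be labeled in this way by recursive sorting, and the labeling is unique when all inequalities are strict. Hence $F_{\rm rot}$ is a fundamental domain.

**An LP relaxation.** The hull in (3) is not given explicitly, so we construct a tractable relaxation of it. For each node $v$, introduce variables $h^v_s$, $s\in\mathbb Z_{2K}$, and the linear forms
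$$
\ell^v_s=\frac{h^v_{s-1}+h^v_{s+1}-2\cos(\pi/K)\,h^v_s}{\sin(\pi/K)},\qquad L^v=\sum_s\ell^v_s .
$$
The identity $\sum_s\ell^v_s\nu_s=0$ holds for every $h^v$. Suppose that $h^v$ lists the support values of a convex polygon whose outer normals are among the $\nu_s$. Then $\ell^v_s$ is the length of its side with normal $\nu_s$, $L^v$ is its perimeter, and $\sum_sh^v_s\ell^v_s$ is twice its area.

At the root, fix $h^v$ to the support values of the unit square. Require $\ell^v_s\ge0$ for all $v$ and $s$. For each internal node $v$ with index $r$ and children $v',v''$, require
$$
\begin{gathered}
h^{v'}\le h^v,\qquad h^{v''}\le h^v,\qquad h^{v'}_r+h^{v''}_{r+K}=0,\qquad \ell^{v'}_r=\ell^{v''}_{r+K},\\
\ell^v_r=\ell^v_{r+K}=\ell^{v'}_{r+K}=\ell^{v''}_r=0,\qquad \ell^{v'}_s+\ell^{v''}_s=\ell^v_s\quad(s\ne r,r+K).
\end{gathered} \tag{5}
$$
For each leaf $v$, introduce $g^v\in\mathbb R^2$ and require, for all $s$,
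$$
\langle\nu_s,p_i\rangle\le h^v_s\quad(i\in v),\qquad \langle\nu_s,g^v\rangle+\frac{L^v}{6K}\le h^v_s. \tag{6}
$$
If $v=\{i,i+1\}$, require also
$$
0\le x_{i+1}-x_i\le L^v/2,\qquad |y_{i+1}-y_i|\le L^v/2. \tag{7}
$$

**Lemma 3.** *This linear system is an extended formulation of $F_{\rm rot}\cap\mathcal H$.*

*Proof.* The system implies $\langle\nu_s,p_i\rangle\le h^v_s$ for every node $v$ containing $i$. This gives $p\in\mathcal H$ and (4), so by (7) we have $p\in F_{\rm rot}$.

For the converse, it suffices to consider $p$ in the interior of $F_{\rm rot}\cap\mathcal H$. Let the *cell* of the root be the square. Recursively, cut the cell of each internal node by a line with normal $\nu_r$ that strictly separates the points of its two children. Let $h^v$ list the support values of the cell of $v$, and let $g^v$ be its centroid. The index $r$ is not used above $v$, so (5) holds. Only the second inequality in (6) needs an argument.

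Let $w_s$ be the width of a leaf cell in direction $\nu_s$. If $\ell_s$ and $\ell_{s+K}$ are both positive, then these two sides lie on opposite sides of the square, and $w_s=1\ge L/4$. Otherwise $\ell_s+\ell_{s+K}\le L/2$, and
$$
2w_s=\sum_t\ell_t\Big|\sin\frac{\pi(t-s)}K\Big|\ge\frac L2\sin\frac\pi K\ge\frac LK .
$$
In both cases $w_s\ge L/(2K)$. The distance from the centroid of a planar convex body to a supporting line is at least one third of the corresponding width. This gives (6). ∎

Now apply first-level RLT to the system. That is, multiply every two inequalities, multiply every equation by every variable, and linearize these products together with the constraints of (CP). We call the resulting LP (RLTrot). It has $O(n^2\log^2n)$ variables and constraints.

**Few directions.** Fix $k\ge1$ and let $b=\lceil n^{1/k}\rceil$. Represent label $i$ by the $k$ digits of $i-1$ in base $b$. If $i<j$ first differ in digit $t$, impose (2) with $u_{ij}$ at angle $\pi t/(2k+2)$. By recursive sorting, this defines a fundamental domain $F_k$ that uses $k$ directions.

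**Proposition 2.** *The domains defined above satisfy:*

*(i) the optimal value of (RLTrot), and hence $\gamma_{\rm MR}(F_{\rm rot})$, is at most $\dfrac{12(\lceil\log_2n\rceil+2)}{n-1}$;*

*(ii) $\gamma_{\rm MR}(F_k)=O(k^3n^{1/k-1})$.*

*Proof.* **Part (i).** A feasible point of (RLTrot) defines a linear functional $E$ on polynomials of degree at most two, with $E[1]=1$. It is nonnegative on products of two constraints, and it vanishes on affine multiples of the equations.

Put $A^v=\sum_sh^v_s\ell^v_s$. Modulo the equations in (5),
$$
A^v-A^{v'}-A^{v''}=\sum_{s\ne r,r+K}\Big((h^v_s-h^{v'}_s)\ell^{v'}_s+(h^v_s-h^{v''}_s)\ell^{v''}_s\Big).
$$
Thus $E[A^v]\ge E[A^{v'}]+E[A^{v''}]$. At the root we have $E[A^v]=2$. At a leaf, (6) gives
$$
E[A^v]=\sum_sE\big[(h^v_s-\langle\nu_s,g^v\rangle)\,\ell^v_s\big]\ge\frac{E[(L^v)^2]}{6K}\ge0 .
$$
Hence the numbers $E[(L^v)^2]$ sum to at most $12K$ over the leaves.

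For a leaf $\{i,i+1\}$, products of the inequalities (7) give
$$\gamma\le E\big[\|p_{i+1}-p_i\|^2\big]\le E[(L^v)^2]/2.$$
Summing, we obtain $\lfloor n/2\rfloor\gamma\le6K$, which implies the stated bound. By Lemma 3, every measure in (3) lifts to a feasible point of (RLTrot), so the bound applies to $\gamma_{\rm MR}(F_{\rm rot})$.

**Part (ii).** Let $p$ be interior to $F_k\cap\mathcal H$. Cut the square recursively according to the digits. At levels $t<k$ use lines that separate the groups, and at level $k$ use lines through the points. Each cell is cut into at most $b+1$ pieces. Let $\Phi_t$ be the sum of the squared diameters of the cells after level $t$, so that $\Phi_0=2$.

Consider a cell $P$ about to be cut, and let $\chi$ be the length of its longest chord parallel to the cuts. Every side of $P$ makes an angle of at least $\pi/(2k+2)$ with the cuts, and the perimeter is at least $2\chi$. So the width of $P$ across the cuts is at least $\chi/(k+1)$, and $\chi^2\le2(k+1)\operatorname{area}(P)$.

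Join two points of $P$ that realize this width by a segment. Every point of a piece is within distance $\chi$ of the part of the segment lying in that piece. Hence the diameter of the piece is at most $2\chi$ plus the length of that part. These lengths sum to at most $\operatorname{diam}P$. Minkowski's inequality now gives
$$\sqrt{\Phi_t}\le\sqrt{\Phi_{t-1}}+2\sqrt{2(k+1)(b+1)},$$
so $\Phi_k=O(k^3b)$.

At least $\lfloor n/2\rfloor$ pairs $(i,i+1)$ differ only in the last digit, and each lies in its own final cell. Their squared distances therefore sum to $O(k^3b)$. By continuity this holds on all of $F_k\cap\mathcal H$, and the claim follows from (3). ∎

## 4 Lower bounds for multi-row relaxations

Let $F$ be an arbitrary fundamental domain. We will find sets of about $\log n$ labels that can be moved independently over a constant distance without leaving $F\cap\mathcal H$. The main difficulty is that we have no description of $F$, which need not be defined by the inequalities (2).

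**Intervals of labels.** Choose any orthonormal coordinates in which $(1,0)$ is generic, and number the labels according to $\prec_{(1,0)}$. Then (2) takes the form
$$
x_j-x_i\ge s_{ij}(y_j-y_i),\qquad i<j, \tag{8}
$$
for some real numbers $s_{ij}$. By repeated use of Lemma 1, the projection $F_J$ of $F$ onto any interval $J$ of labels is a fundamental domain with the same comparisons. We call $p$ *valid on $J$* if its restriction to $J$ belongs to $F_J$.

Recall that a configuration on the $x$-axis with increasing abscissas is interior to the cone $F_J$. We will use the following consequence repeatedly.

> **(S)** Adding a nondecreasing sequence to $x$ preserves membership in $F_J$ and in $\operatorname{int}F_J$. Adding a strictly increasing sequence maps $F_J$ into $\operatorname{int}F_J$.

In particular, the first point of $J$ may be moved to the left, and the last point to the right.

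**Configurations on two lines.** Fix $0\le r\le n$. Let $\Delta$ be the open cone of all $z=(a,b)\in\mathbb R^r\times\mathbb R^{n-r}$ with $a$ and $b$ strictly increasing. For an $r$-set $T\subseteq[n]$, let $p(T,z)$ place the $j$th label of $T$ at $(a_j,1)$ and the $j$th label outside $T$ at $(b_j,0)$. Define
$$R_T=\{z:p(T,z)\in F\},\qquad N_T(i)=|T\cap[i]|.$$

By (8), the polyhedra $R_T$ cover $\Delta$. Each is full-dimensional, since it contains all $z$ for which the abscissas of $p(T,z)$ increase fast enough. If $z\in\operatorname{int}R_T$, then $p(T,z)\in\operatorname{int}F$ by (S). So by (1) the $R_T$ have disjoint interiors. We write $z\ll z'$ if $a<a'$ and $b>b'$ in every coordinate.

Let $T,U$ be $r$-sets with $d=\max_i(N_T(i)-N_U(i))\ge1$. Choose a maximal run $e,\dots,f-1$ of indices attaining $d$, and call $J=[e,f]$ a *peak* of $(T,U)$. A peak has the following properties.

- We have $e\in T\setminus U$ and $f\in U\setminus T$, and $T,U$ agree on the rest of $J$.
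- On $J$, the configuration $p(T,z)$ uses entries of $a$ with indices $d-1$ higher, and entries of $b$ with indices $d-1$ lower, than $p(U,z)$ does.
- We have $J=[n]$ only if $T\setminus U=\{1\}$ and $U\setminus T=\{n\}$. In that case $d=1$, and we call the ordered pair $(T,U)$ an *end exchange*.

**Lemma 4.** *Let $T,U$ be $r$-sets and let $z,z'\in\Delta$.*

*(i) If $p(T,z)$ and $p(U,z)$ are valid on every proper subinterval of $[n]$, then $|N_T-N_U|\le1$.*

*(ii) If $z\in R_U$, $z'\in R_T$ and $z\ll z'$, then $N_T\le N_U$.*

*Proof.* We use induction on $n$. The cases $r=0$ and $r=n$ are trivial, and they include $n=1$.

**Part (i).** Otherwise we may assume that $d\ge2$. A peak $J$ is then a proper subinterval. The coordinates $z^U$ and $z^T$ used on $J$ by the two configurations satisfy $z^U\ll z^T$. Part (ii) for $F_J$ is then violated at the label $e$.

**Part (ii).** Subdivide the segment from $z$ to $z'$ into finitely many nondegenerate segments, each contained in one polyhedron. Comparing consecutive polyhedra, including $R_U$ at the start and $R_T$ at the end, reduces the claim to the case $R_T\cap R_U\cap\Delta\ne\emptyset$.

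If the claim fails for such a pair, then $d=1$ by Part (i), and both labelings use the same entries on a peak $J$. If $J$ is proper, this contradicts Part (ii) for $F_J$. We have shown:

> **(∗)** Part (ii) holds for all pairs whose polyhedra meet in $\Delta$, except possibly for end exchanges.

Now let $(T,U)$ be an end exchange with $W=R_T\cap R_U\cap\Delta\ne\emptyset$. If $n=2$, then (8) gives $a-b\le s_{12}$ on $R_T$ and $a-b\ge s_{12}$ on $R_U$, and we are done.

Let $n\ge3$. Choose a nonzero linear form $\varphi$ and a number $\alpha$ with $\varphi\le\alpha$ on $R_T$ and $\varphi\ge\alpha$ on $R_U$. It suffices to show that $\varphi(\delta)\ge0$ for all $\delta\gg0$. These vectors form an open set, so the inequality is then strict, and this rules out $z\ll z'$.

We first show that some $z^*\in W$ lies in a third polyhedron $R_V$. Suppose not. Then $R_T\cup R_U$ covers a neighborhood of each point of $W$. Hence $W$ is open and closed in the convex set $\Delta\cap\{\varphi=\alpha\}$, and so equals it.

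There is a nonconstant vector $g\in\operatorname{cl}\Delta$ with $\varphi(g)=0$. Indeed, if $\varphi(\mathbf 1,0)=0$, take $g=(\mathbf 1,0)$. Otherwise, take a vector of $\Delta$ and add a suitable multiple of $(\mathbf 1,0)$; the result is nonconstant because $n\ge3$.

This $g$ is a recession direction of both $R_T$ and $R_U$. By (8), both $p(T,g)$ and $p(U,g)$ have nondecreasing abscissas. For each $1\le i<n$ we have $N_T(i)\ne N_U(i)$, so there are two different ways to select $i$ smallest entries of $g$. Thus the $i$th and $(i+1)$st smallest entries are equal for every $i$. This makes $g$ constant, a contradiction. So $z^*$ and $V$ exist.

By Part (i), every $S$ with $z^*\in R_S$ satisfies $N_U\le N_S\le N_T$. Given $\delta\gg0$ and a small $\varepsilon>0$, the point $z^*-\varepsilon\delta$ lies in $R_S$ for such an $S$. If $S=U$, then (∗) for $(V,U)$ gives $N_V\le N_U$, so $V=U$, which is false. Hence $S\ne U$, and (∗) for $(T,S)$ gives $N_T\le N_S$, so $S=T$. Therefore $\varphi(z^*-\varepsilon\delta)\le\alpha=\varphi(z^*)$, as required. ∎

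**Gluing.** Validity on $[1,c]$ and on $[c,n]$ need not imply validity on $[n]$. The next lemma shows that it does when the label $c$ can be placed on either line.

**Lemma 5.** *Let $p^0,p^1$ be configurations on the lines $y=0$ and $y=1$ that differ only at label $c$, with $y^0_c=0$ and $y^1_c=1$. If both are valid on $[1,c]$ and on $[c,n]$, then both belong to $F$.*

*Proof.* We may assume that $1<c<n$. By induction on $n$, both configurations are valid on all proper subintervals. Add $\varepsilon i$ to every $x_i$. By (S), their restrictions to proper subintervals become interior points. Since $F$ is closed, it suffices to treat the perturbed configurations.

Let $p$ be either of them, and let $\bar p$ be the other. By (8), the abscissas of $p$ increase strictly with the labels on each line. For the pair $1,n$, this follows by comparing both points with the position of $c$ on their line. So $p=p(T,z)$ for some $T$ and some $z\in\Delta$. Choose $U$ with $p'=p(U,z)\in F$, and suppose that $U\ne T$.

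By Lemma 4(i), one of $(T,U)$ and $(U,T)$ has a peak with $d=1$. On this peak, $p'$ is a nontrivial relabeling of $p$. By (1), the peak cannot be a proper subinterval, so the pair is an end exchange.

Let $A$ be the line containing $p_1$, and let $B$ be the other line, which contains $p_n$. In passing from $p$ to $p'$, each prefix $[1,i]$ with $i<n$ loses its last point on $A$ and gains the next point on $B$. Only the labels $1$ and $n$ change lines. Two cases arise.

- *$p_c\in B$.* On $[c,n]$, the configuration $p'$ uses the points $p_{c+1},\dots,p_n$ and the last point $q$ of $p$ on $A$ with label below $c$. By (8), $q$ lies to the left of $\bar p_c$. Move $\bar p_c$ to $q$. By (S), this gives an interior point of $F_{[c,n]}$ that uses the same points as $p'$ does on $[c,n]$.
- *$p_c\in A$.* On $[1,c]$, the configuration $p'$ uses the points $p_1,\dots,p_{c-1}$ and the first point $q$ of $p$ on $B$ with label above $c$. By (8), $q$ lies to the right of $\bar p_c$. Moving $\bar p_c$ to $q$ gives an interior point of $F_{[1,c]}$ that uses the same points as $p'$ does on $[1,c]$.

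In both cases, the interior point and $p'$ put the label $c$ on different lines. This contradicts (1). Hence $U=T$ and $p\in F$. ∎

**Lemma 6.** *Let $c_0<\dots<c_m$ be labels such that the numbers $\sigma_t=s_{c_{t-1}c_t}$, $t\in[m]$, form a weakly monotone sequence in $[-1,1]$. Then there is a probability measure $\mu$ on $F\cap\mathcal H$ with $\mathbb E_\mu\|p_j-p_{c_t}\|^2\ge1/8$ for all $t$ and all $j\ne c_t$.*

*Proof.* Reversing the $y$-axis if necessary, assume that the sequence is nondecreasing. Put $\sigma_0=-1$, $\sigma_{m+1}=1$ and $\theta_t=(\sigma_t,1)$. Consider the intervals
$$J_0=[1,c_0],\qquad J_t=[c_{t-1},c_t]\quad(t\in[m]),\qquad J_{m+1}=[c_m,n].$$
Call $c_0,\dots,c_m$ the *free* labels. Let $T_t$ be the set of labels in $J_t$ that lie above a free label of $J_t$ in $\prec_{\theta_t}$. When $J_t$ has two free labels, they are incomparable in this order. So $T_t$ contains no free label, and adding any of the free labels of $J_t$ to $T_t$ gives an upward closed subset of $J_t$.

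Place the labels of $T_t$ at $\theta_t$, and place all other non-free labels at the origin. Place each $c_t$ either at the origin or at $\theta_t$. We claim that all $2^{m+1}$ choices belong to $F$.

Every choice is valid on every $J_t$. This follows from Lemma 2 for $F_{J_t}$, after moving the first label $c_{t-1}$ leftward from $\theta_t$ to $\theta_{t-1}$ when needed. Applying Lemma 5 successively at $c_0,c_1,\dots,c_m$ shows that every choice is valid on $[1,c_1],[1,c_2],\dots$, and finally on $[n]$.

All points lie in the disk of radius $1$ centered at $(0,1)$. After scaling by $1/2$ and translating, this disk lies in the unit square, whatever coordinates were chosen. The two lines are then at distance $1/2$. Let $\mu$ be uniform over the choices. The labels $c_t$ and $j$ lie on different lines with probability $1/2$, which gives the bound. ∎

The next proposition shows that the rates in Proposition 2 cannot be improved.

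**Proposition 3.** *Let $F$ be any fundamental domain. Then:*

*(i) $\gamma_{\rm MR}(F)\ge\dfrac{\log_2n}{96\,n}$;*

*(ii) if $F$ uses $k$ directions, then $\gamma_{\rm MR}(F)\ge\dfrac{n^{1/k-1}}{32}$.*

*Proof.* Choose coordinates in which $(1,0)$ and $(1,\pm1)$ are generic. For $i<j$, the vector $u_{ij}$ has an angle in $(-\pi/2,\pi/2)$. A *monotone path* is an increasing sequence of labels whose consecutive pairs have weakly monotone angles.

Suppose that $M$ monotone paths cover $[n]$. Split each path into at most two paths, one with nonnegative angles and one with nonpositive angles. Rotate the coordinates by $\pi/4$ or $-\pi/4$, respectively, and renumber the labels. The angles along the path then lie in $[-\pi/4,\pi/4]$, so Lemma 6 applies. Averaging the at most $2M$ resulting measures and using (3), we obtain
$$
\gamma_{\rm MR}(F)\ge\frac1{16M}. \tag{9}
$$

**Part (i).** We use the Erdős–Szekeres theorem in the form given by Chvátal and Komlós [3]. If real numbers are assigned to the pairs of an ordered set with more than $\binom{2m}{m}$ elements, then some increasing sequence of $m+2$ elements has weakly monotone values on its consecutive pairs.

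Since $\binom{2m}m\le4^m$, any $N$ labels contain a monotone path with more than $\frac12\log_2N$ labels. Remove such paths while more than $\sqrt n$ labels remain, and cover the rest by singletons. Then
$$M\le \frac{4n}{\log_2n}+\sqrt n\le\frac{6n}{\log_2n},$$
and (9) gives the claim.

**Part (ii).** The angles take at most $k$ values. Consider any $N$ labels. For each label and each value, record the length of the longest path that ends at this label and uses only this value. Distinct labels have distinct records. So some path with constant angle has at least $N^{1/k}$ labels.

For $k=1$, this gives $M=1$. For $k\ge2$, removing such paths repeatedly gives
$$M\le\sum_{N=1}^nN^{-1/k}\le2n^{1-1/k}.$$
Again (9) gives the claim. ∎

**Remark 1.** Proposition 3 also holds when only some of the inequalities of $F$ are imposed. Moreover, the configurations of Lemma 6 can be shrunk into $[0,\frac12]^2$. Hence adding the tighter variable bounds of [1, 9] reduces these lower bounds by a factor of at most four.

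**Remark 2.** It would not suffice to assume that a convex set meets every orbit. The inequality $\|p_2-p_1\|^2\le\gamma_n$ keeps a labeling of every configuration in $\mathcal H$, and it gives the exact bound because it already contains the answer. A fundamental domain depends only on the symmetry group. Our lower bound concerns the relabeling group; we have not treated general fundamental domains for the larger group that includes the eight isometries of the square.

## 5 Key takeaways

Propositions 1–3, together with the value of the order constraints from [9], give
$$
\inf_F\gamma_{\rm SR}(F)=1+O(1/n),\qquad \inf_F\gamma_{\rm MR}(F)=\Theta\Big(\frac{\log n}{n}\Big),\qquad\text{while}\qquad\gamma_n=\Theta\Big(\frac1n\Big).
$$

First, the constant multi-row bounds found in [9] are a consequence of how the symmetry was broken. With a suitable fundamental domain and extended formulation, first-level RLT reduces the ratio between the bound and the optimum from order $n$ to order $\log n$. Single-row relaxations cannot benefit in this way.

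Second, the best exponent is determined by the number of directions along which points are compared. For fixed $k$, the best bound is $\Theta(n^{1/k-1})$. In particular, a $k$-d tree with axis-parallel cuts cannot go below order $n^{-1/2}$.

Third, the remaining logarithm cannot be removed by any choice of convex fundamental domain or of valid quadratic inequalities for it.

These conclusions concern rates of convex relaxations and do not improve the classical geometric bounds on $\gamma_n$. We have not optimized the constants, and we have not tested whether rotating order constraints help solvers for small $n$.
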